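# Unblurring Attention: Tight Width Bounds for Recall in Superposition with One Low-Precision Softmax Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Superposing $N$ sequences lets them share one softmax attention matrix, but the shared scores blur. We determine what it costs to repair this through better binding. We consider one attention layer that performs a key lookup in each of $N$ channels, over a fixed alphabet of at least three symbols and a context of length $L$. Its value vectors have entries in $[-1,1]$, and its readout must tolerate absolute error $\delta$. Binding, positional encoding, value dimension and readout are arbitrary. For $\delta<(2N+4)^{-2}$ and $L\ge\delta^{-2}$, the least key dimension with which a single head is correct on all inputs is
$$\exp\Theta\Big(\min\Big\{N,\ \sqrt{N\log\tfrac{\log L}{\log(1/\delta)}}\Big\}\Big).$$
For a larger polynomial context length, such as $L=\lceil\delta^{-3}\rceil$, additive binding needs $N/3$ heads at any width, whereas nonlinear binding needs only $\lceil\log_2N\rceil$ heads at polynomial width. For several heads with bounded logits, we prove a lower bound that also covers randomly drawn binding keys.

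## 1 Introduction

Computation in superposition binds several inputs to separate keys, adds them, and processes the sum once. In their work on MIMONets, Menet et al. [1] found that softmax attention resists this treatment. When bound keys and queries are superposed, as in DataMUX [2], each shared attention weight is roughly the product of the weights that the individual channels need. They call this *blurring*, and report failures on two synthetic recall tasks [3]. Their FAVOR+S mechanism avoids scalar attention scores, at the price of a speedup of only $\sqrt N$ for $N$ channels.

Their blurring argument concerns one particular binding. It leaves open whether learned or nonlinear binding, in a high enough dimension, could make a shared softmax faithful. We answer this question for one attention layer and make the following contributions.

(1) We prove that a single head that is correct on all inputs needs exponential key dimension, whatever the binding, once the context is polynomially longer than the inverse error tolerance. For small tolerance and a fixed alphabet, the exponent is tight up to a constant factor (Section 3).

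(2) We show that, on long contexts, additive binding needs linearly many heads to be correct on all inputs (Section 4.1).

(3) We extend the dimension bound to several heads and random parameters, assuming bounded logits (Section 4.2).

(4) We show that this assumption cannot be dropped. With large logits, each head can serve one *scale of the number of matched channels*, and logarithmically many heads suffice (Section 4.3).

Table 1 shows the results in a representative regime.

**Table 1.** Least key dimension $D$ of one layer with $H\le N$ heads, for a fixed alphabet, $\delta=N^{-3}$ and $L=N^8$. "Random" means success probability $0.99$ on each input.

| Heads | Binding | Logits | Guarantee | $\log(2D)$ |
|---|---|---|---|---|
| $1$ | any | any | all inputs | $\Theta(\sqrt N)$ |
| $<N/3$ | additive | any | all inputs | no $D$ suffices |
| $H$ | any | within $\pm9\ln L$ | either | $\Omega(\sqrt{N/H}/\log^2N)$ and $O(\sqrt{N/H})$ |
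| $H$ | any | any | all inputs | $O(N^{1/(2H)}\log N)$ |
| $1$ | any | any | random | $O(\log^3N)$ |

## 2 Recall in Superposition

**Task.** Let $N\ge2$, and let $\Sigma\supseteq[3]=\{1,2,3\}$ be a finite alphabet. Context token $j\in[L]$ carries keys $x_j\in\Sigma^N$ and values $y_j\in\Sigma^N$. A query token carries $q\in\Sigma^N$. Token $j$ *matches* channel $i$ if $x_{j,i}=q_i$. It is a *hit* if it matches some channel, and a *miss* otherwise.

An input is *valid* if each channel is matched at most once. The answer for channel $i$ is the value $y_{j,i}$ of its matching token, or $\bot$ if there is none.

**Layer.** A layer with $H$ heads and key dimension $D$ is given by arbitrary maps
$$Q_h(q)\in\mathbb R^D,\qquad K_h(j,x,y)\in\mathbb R^D,\qquad V_h(j,x,y)\in[-1,1]^{D'},$$
where $D'$ is unrestricted. Head $h$ gives token $j$ the score (logit) $s_{h,j}=\langle Q_h(q),K_h(j,x_j,y_j)\rangle$. The query token, indexed by $0$, may attend to itself, with any score and any value in $[-1,1]^{D'}$ depending on $q$. The head outputs
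$$o_h=\frac{\sum_{j=0}^L e^{s_{h,j}}V_{h,j}}{\sum_{j=0}^L e^{s_{h,j}}}.$$
The readout is an arbitrary function of $q$ and $(o_1,\dots,o_H)$. The model thus includes every token-wise binding and every token-wise network before or after attention.

Binding is *additive* if $K_h(j,x,y)=\sum_iK_h(j,i,x_i,y_i)$. This is the case when bound embeddings are summed and projected linearly.

**Tolerance.** Let $0<\delta<1$. The layer is *correct* on an input if it returns all $N$ answers even when every coordinate of every $o_h$ is perturbed by up to $\delta$. This models fixed-point error or bounded noise. A readout with constant margin and Lipschitz constant $\lambda$ in the maximum norm has tolerance of order $1/\lambda$. Put
$$\Gamma=\frac{\ln\lfloor L/4\rfloor}{\ln(2/\delta)}.$$
We work in the regime $\Gamma>1$, which is roughly $L>8/\delta$. Some such condition is necessary: for $L+1<1/(2\delta)$, uniform attention with the one-hot values of Appendix C solves the task.

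Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constants in the constructions may depend on $|\Sigma|$.

## 3 One Shared Head

**Theorem 1 (Cost of unblurring).** Let $\Gamma>1$.

(a) Every one-head layer that is correct on all valid inputs satisfies
$$\ln(ND)\ge c\min\{N,\sqrt{N\ln\Gamma}\}.$$

(b) If $\delta<(2N+4)^{-2}$, such a layer exists with $D'=N|\Sigma|^2$ and
$$\ln D=O\big(\min\{N,\sqrt{N\ln(2\Gamma)}\}\big).$$

The bounds match whenever both apply and $\Gamma$ is bounded away from $1$. Under the assumptions in the abstract, $\Gamma\ge4/3$ and $\Gamma=\Theta(\ln L/\ln(1/\delta))$, which gives the formula stated there. When $L$ is polynomial in $N$, the required dimension far exceeds the size of the whole input.

**What a shared score must do.** A hit must score well above the misses, or the long context hides it. It cannot score far above another hit, or it hides that one. Hence a token matching one channel and a token matching hundreds need nearly the same score. The score matrix, whose rank is at most $D$, must therefore approximate an OR of $N-1$ equality tests.

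**Removing unbounded scores.** This approximation is one-sided, since misses may receive arbitrarily negative scores. Approximate-rank bounds for set disjointness [9, 10] need bounded entries and do not apply directly. However, almost all pairs $(q,x)$ are hits. We show that low rank then forces all entries to be polynomially bounded in $D$, once a few rows and columns are deleted. A spectral argument finishes the proof (Appendix A).

## 4 Several Shared Heads

### 4.1 Additive binding

With additive binding, dimension cannot replace heads.

**Theorem 2.** Let $L\ge2N/\delta^2$. A layer with additive binding that is correct on all valid inputs has $H\ge N/3$, for any $D$.

### 4.2 Bounded logits and random keys

The binding keys of [1] are drawn at random. The next bound allows all maps of the layer to be drawn from any distribution independent of the input.

**Theorem 3.** (a) Let $L\ge CH\ln(2H)/\delta$ and $R\ge1$. Suppose a random layer has all scores in $[-R,R]$ and is correct on each valid input with probability at least $0.99$. Then
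$$\ln(2D)\ge\frac{c\sqrt{N/H}}{R\ln(2H)}.$$

(b) Let $\Gamma>1$, $\delta<(2N+4)^{-2}$ and $H\le N$. Some layer with $R=9\ln L$ and $\ln D=O(\sqrt{(N/H)\ln(2\Gamma)})$ is correct on all valid inputs.

Part (b) simply divides the channels among the heads.

### 4.3 One head per scale

Large logits permit a better division of labor. Head $h$ can serve the tokens that match between $N^{(h-1)/H}$ and $N^{h/H}$ channels, whichever channels these are.

**Theorem 4.** Let $\Gamma>1$ and $\delta<(2N+4)^{-2}$.

(a) For every $H$, some $H$-head layer with $\ln D=O(N^{1/(2H)}\ln N\,\ln(2\Gamma))$ is correct on all valid inputs.

(b) Some random one-head layer with $\ln D=O(\ln^3N)$ is correct on each valid input with probability at least $0.99$.

For bounded $\Gamma$, a second head lowers the exponent from $\sqrt N$ to $O(N^{1/4}\ln N)$, and $\lceil\log_2N\rceil$ heads give polynomial dimension. Thus the logit bound is needed in Theorem 3(a), and correctness on all inputs is needed in Theorem 1(a).

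## 5 Related Work

Sanford, Hsu and Telgarsky [4] show that one head of nearly linear width can average $N$ tokens whose *positions* are supplied. Here the tokens must be found by content. Their lower-bound method splits the sequence between two communicating parties. It cannot give Theorem 1, because our task has a protocol using $O(N\log|\Sigma|)$ bits.

The closest lower bounds concern several extrema. Yu et al. [5] show that using fewer heads than extrema forces a large feed-forward network, provided the embedding dimension is small relative to the sequence length. Hsu and Xu [6] show that one head with linear readouts cannot support both minimum and maximum unless its value dimension or precision is large. Theorem 2 is in the same spirit. Theorem 1 concerns a task that one head can solve, leaves the value dimension free, and determines the exponent of the key dimension. Other work bounds the number of heads needed for Boolean functions [7] and for nearest-neighbor search with low-rank heads [8].

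Our spectral step follows Razborov [9] and Sherstov [10]. One-sided versions of their method, for bounded acceptance probabilities, appear in [11, 12]. The additional ingredient here is Lemma 3, which removes boundedness using barycentric spanners [13]. The dependence on $\Gamma$ uses Newman and Rivlin's argument for approximating monomials [14], and parallels the small-error complexity of OR [15]. The constructions combine known approximations [16–18] and the probabilistic polynomial for OR [19].

## 6 Conclusion

For one softmax head with limited precision and a long context, blurring is not an artifact of a particular binding. Removing it on all inputs requires exponential dimension, with an exponent that we determine up to a constant factor. A few additional heads help dramatically when nonlinear binding is combined with large logits. Whether two heads with unbounded logits still need superpolynomial dimension remains open.

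## A Lower Bound for One Head

Write $a=\ln(2/\delta)$. Facts F1–F5 are stated in Appendix D.

### A.1 From attention to a low-rank matrix

**Lemma 1 (Visibility).** Suppose a layer is correct on two inputs that differ only in context token $j$ and have different answers. Then, on one of them, some head gives token $j$ weight greater than $\delta/2$.

*Proof.* Let $\bar o_h$ be the output with token $j$ deleted. It is the same for both inputs. If token $j$ has weight $\alpha$, then $o_h=(1-\alpha)\bar o_h+\alpha V_{h,j}$, so $\|o_h-\bar o_h\|_\infty\le2\alpha$. If all these weights were at most $\delta/2$, the readout would have to return both answers on $(\bar o_h)_h$. ∎

For $q,x\in[3]^n$, call $(q,x)$ a hit if the two vectors agree somewhere, and a miss otherwise. Call a matrix $F$ on $[3]^n\times[3]^n$ *$\Gamma$-separating* if a fraction $\kappa\ge1/2$ of its rows satisfy
$$|F(q,x)|\le1\ \text{ on hits},\qquad F(q,x)\ge\Gamma\ \text{ on misses},$$
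and its other rows are zero.

**Lemma 2.** Under the hypotheses of Theorem 1(a), there is a $\Gamma$-separating matrix of rank at most $D+1$, with $n=N-1$.

*Proof.* Set all values $y_{j,i}$ to $1$. Extend each query $q\in[3]^n$ by the symbol $1$ in channel $N$, and each key vector $x\in[3]^n$ by the symbol $2$. Let $s(q;j,x)$ be the score of $x$ at position $j$, and let $m_j(q)$ be its maximum over misses $x$.

Put $B=\lfloor L/4\rfloor=e^{\Gamma a}>2/\delta$. Let $I(q)$ consist of $B$ positions with the largest $m_j(q)$, and let $\theta(q)$ be the smallest of these $B$ numbers. A random pair of distinct positions avoids $I(q)$ with probability at least $1/2$. Hence some fixed pair $j,j'$ avoids $I(q)$ for at least half of all $q$.

Fix such a $q$ and a hit $x$. Put a highest-scoring miss at every position. Then replace token $j$ by $x$, and change the last key of token $j'$ to $1$. This input is valid, since token $j'$ matches only channel $N$.

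Undoing either change alters the answer. The restored miss scores at most $\theta(q)$, so its weight is at most $1/B<\delta/2$. By Lemma 1, tokens $j$ and $j'$ both have weight greater than $e^{-a}$ in the constructed input. Therefore
$$|s(q;j,x)-s'(q)|<a,\qquad s(q;j,x)>\theta(q)+\ln B-a,$$
where the score $s'(q)$ of token $j'$ does not depend on $x$.

Let $u(q)$ be the least score of a hit at position $j$. At that position, hits score in $[u(q),u(q)+2a]$, and misses score at most $\theta(q)<u(q)-(\Gamma-1)a$. Set
$$F(q,x)=1+\frac{u(q)-s(q;j,x)}{a}$$
on these rows, and $F=0$ on the others. This matrix is $\Gamma$-separating and has rank at most $D+1$. ∎

### A.2 Bounding the entries

**Lemma 3 (Trimming).** Let $F$ have rank at most $r$, where $r\ge1$, and suppose $|F|\le1$ outside a fraction $\beta$ of its entries. Let $0<\eta<1$ and $t=\lceil4r/\eta\rceil$. If $t^2\beta<1/2$, then zeroing at most a fraction $\eta$ of the rows and a fraction $\eta$ of the columns leaves all entries bounded by $r^2$ in absolute value.

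*Proof.* Say that a list of columns *covers* a column if the latter is a linear combination of the list with coefficients of $\ell_1$-norm at most $r$.

Among any $t+1$ columns, choose a maximum-volume basis of their span. By Cramer's rule, all $t+1$ columns have coefficients in $[-1,1]$ in this basis. So at most $r$ of them are not covered by the other $t$.

Now sample $t$ columns independently and uniformly. By exchangeability, a further uniform column is uncovered with probability at most $r/(t+1)<\eta/4$. By Markov's inequality, the uncovered fraction exceeds $\eta$ with probability less than $1/4$. The same holds for $t$ independently sampled rows. The sampled $t\times t$ submatrix has an entry outside $[-1,1]$ with probability at most $t^2\beta<1/2$.

Fix samples $(q_i)$ and $(x_l)$ for which none of these three events occurs. For a covered row $q$ and a covered column $x$,
$$|F(q,x)|=\Big|\sum_{i,l}\lambda_i\mu_lF(q_i,x_l)\Big|\le\|\lambda\|_1\|\mu\|_1\le r^2 .$$
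Zero the uncovered rows and columns. ∎

### A.3 Reduction to one variable

For an angle $\omega$, define a distribution $\mathcal D_\omega$ as follows. Draw $q\in[3]^n$ uniformly. Independently for each $i$, let $x_i=q_i$ with probability $p=(1-\cos\omega)/3$, and otherwise let $x_i$ be uniform on the other two symbols. For every $q$, a miss has probability
$$\chi(\omega)=\Big(\frac{2+\cos\omega}3\Big)^n .$$
Let $\omega_0\in(0,\pi)$ satisfy $\chi(\omega_0)=1/2$. Since $\chi(\omega)\le\exp(-2n\omega^2/(3\pi^2))$ on $[0,\pi]$, we have $\omega_0^2\le11/n$.

A cosine polynomial $T$ of degree at most $k$ has $T'(0)=0$, and Bernstein's inequality gives $\|T''\|_\infty\le k^2\|T\|_\infty$. Hence
$$|T(0)-T(\omega_0)|\le6k^2\|T\|_\infty/n.\tag{1}$$

**Lemma 4 (Symmetrization).** Let $G$ be a matrix on $[3]^n\times[3]^n$ of rank at most $r$, with entries in $[-M,M]$. For each $k$, the function $\omega\mapsto\mathbb E_{\mathcal D_\omega}G$ is uniformly within $M\sqrt r\,2^{-k}$ of a cosine polynomial of degree at most $k$.

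*Proof.* The transition matrix from $q_i$ to $x_i$ has eigenvalue $1$ on constants. On their orthogonal complement it has eigenvalue $\rho=(3p-1)/2=-\frac12\cos\omega$. Its $n$-th tensor power is therefore $\sum_l\rho^l\Pi_l$, for mutually orthogonal projections $\Pi_l$ that do not depend on $\omega$. Thus
$$\mathbb E_{\mathcal D_\omega}G=3^{-n}\Big\langle G,\sum_l\rho^l\Pi_l\Big\rangle .$$
The terms with $l\le k$ form a cosine polynomial of degree at most $k$. The remaining operator has spectral norm at most $2^{-k}$. The trace norm of $G$ is at most $\sqrt r\,\|G\|_F\le3^nM\sqrt r$. ∎

### A.4 Proof of Theorem 1(a)

Take $F$ from Lemma 2, and put $r=D+1$ and $\gamma=\min\{\Gamma-1,1\}$. We may assume that $n$ is large and $\gamma\ge1/n$, since otherwise the claim follows from $ND\ge2$.

Apply Lemma 3 with $\beta=(2/3)^n$ and $\eta=\gamma/16$, so that $t\le65rn$. If its hypothesis fails, then $\ln(rn)\ge cn$ and we are done. Otherwise let $G$ be the trimmed matrix.

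Conditioned on a miss, $\mathcal D_\omega$ is uniform on misses, and both of its marginals are uniform. Conditioned on a hit, $q$ is still uniform. Consequently
$$\varphi(\omega):=\kappa^{-1}\mathbb E_{\mathcal D_\omega}G=A\chi(\omega)+(1-\chi(\omega))e(\omega),\qquad|e(\omega)|\le1,$$
for a constant $A$ with
$$A\ge\Gamma\,\frac{\kappa-2\eta}{\kappa}\ge\Gamma\Big(1-\frac\gamma4\Big)\ge\max\Big\{1+\frac\gamma2,\ \frac{3\Gamma}4\Big\}.$$
Lemma 4 with $M=r^2$ gives a cosine polynomial $T$ with $\|T-\varphi\|_\infty\le\eta$ and degree at most $k$, where $1\le k\le C\ln(ND)$. It remains to bound $k$ from below. Let $\Gamma_0$ be a large absolute constant.

*Case $\Gamma\le\Gamma_0$.* We have $\|T\|_\infty\le2A$ and
$$T(0)-T(\omega_0)\ge\frac{A-1}2-2\eta\ge\frac{A-1}4 .$$
By (1), $k^2\ge n(A-1)/(48A)\ge\gamma n/144$. In this case $\gamma\ge c\ln\Gamma$, so $k\ge c\sqrt{n\ln\Gamma}$.

*Case $\Gamma>\Gamma_0$.* We may assume $2k\le n$. We have $\|\chi-T/A\|_\infty\le2/A\le3/\Gamma$. Moreover, $\chi$ is the characteristic function of a sum $S$ of $n$ independent steps, each equal to $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$.

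Let $\sigma_m$ be the Fejér operator. It multiplies frequency $l$ by $(1-|l|/m)_+$ and is a contraction in the supremum norm. The operator $W=2\sigma_{2k}-\sigma_k$ has norm at most $3$ and fixes $T$. Its multipliers lie in $[0,1]$ and vanish for $|l|\ge2k$. Using F1,
$$c\,e^{-Ck^2/n}\le\mathbb P(|S|\ge2k)\le(\chi-W\chi)(0)\le4\|\chi-T/A\|_\infty\le12/\Gamma .$$
For large enough $\Gamma_0$, this gives $k\ge c\sqrt{n\ln\Gamma}$. ∎

## B Lower Bounds for Several Heads

### B.1 Proof of Theorem 2

Suppose $H<N/3$, and put $B=\lceil4/\delta^2\rceil$. Then $L>H(B+1)$ and $\ln B\ge2a$. Fix $q=(1,\dots,1)$, set all values to $1$, and call a token with keys $(2,\dots,2)$ *blank*. By additivity, changing the keys in a set $U$ to $1$ gives position $j$ a score of the form
$$b_h(j)+\sum_{i\in U}g_h(j,i).$$

For each head, reserve $B$ positions with the largest $b_h(j)$, and keep them blank. Call the unreserved positions *free*. A blank token at a free position has weight at most $1/B\le\delta/2$ in every head.

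For $h=1,\dots,H$ in turn, do the following. Consider all triples $(j,i,i')$ in which $j$ is an unused free position, $i\ne i'$ are unused channels, and $g_h(j,i')\ge a$. If there are any, choose one maximizing $b_h(j)+g_h(j,i)$. Make token $j$ match $i$ and $i'$, and mark $j,i,i'$ as used. All other tokens stay blank.

Afterwards, some free position $j^*$ and at least $N-2H$ channels are unused. For an unused channel $i$, consider the input in which token $j^*$ matches $i$ alone. By Lemma 1, this token has weight greater than $e^{-a}$ in some head $h(i)$. Comparing it with that head's reserved tokens gives
$$g_{h(i)}(j^*,i)>\ln B-a\ge a.$$

Suppose $h(i)=h(i')=h$ for distinct unused channels $i,i'$. Then $(j^*,i,i')$ was eligible at step $h$. The token placed at that step scores at least $b_h(j^*)+g_h(j^*,i)+a$ in head $h$. So the token matching $i$ alone has weight at most $e^{-a}$ there, a contradiction. Thus $i\mapsto h(i)$ is injective, which gives $N-2H\le H$, contrary to our assumption. ∎

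### B.2 Proof of Theorem 3(a)

Take $n=N$ and set all values to $1$. Fix the parameters of the layer and a query $q\in[3]^N$. Consider the score $s_h$ of a uniform miss at a uniform position. Let $\theta_h(q)$ be the least of its possible values such that $\mathbb P(s_h>\theta_h)\le1/(100H)$. By minimality, $\mathbb P(s_h\ge\theta_h)\ge1/(100H)$.

Now draw the parameters and a uniform $q$, and fill the context with independent uniform misses. Form a second input by replacing the token at a uniform position $J$ by a hit, drawn from $\mathcal D_{\omega_0}$ conditioned on $q$ and on being a hit. The following three events hold together with probability at least $0.96$:

- The layer is correct on both inputs. This fails with probability at most $0.02$.
- The original token $J$ scores at most $\theta_h$ in every head. This fails with probability at most $0.01$.
- In every head, at least $L/(200H)\ge1+2e/\delta$ original tokens score at least $\theta_h$. By Chernoff's bound, this fails with probability at most $He^{-L/(800H)}\le0.01$.

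On these events, a token at $J$ with score at most $\theta_h+1$ has weight at most $\delta/2$ in head $h$. By Lemma 1, the inserted hit scores above $\theta_h+1$ in some head.

By F2, there are polynomials $f_1,f_2$ with the following properties:

- $f_1:[-2R,2R]\to[0,1]$ has degree $O(R\ln(2H))$, is at most $1/(100H)$ on $[-2R,0]$, and is at least $0.99$ on $[1,2R]$.
- $f_2:[0,H]\to[0,1]$ has degree $O(\sqrt H)$, is at most $0.01$ on $[0,0.01]$, and is at least $0.99$ on $[0.99,H]$.

To obtain $f_2$, take $f:[-\sqrt H,\sqrt H]\to[0,1]$ with $f(w)\le0.005$ for $w\le0.1$ and $f(w)\ge0.995$ for $w\ge0.9$. Then put $f_2(w^2)=1-(1-f(w))(1-f(-w))$.

For fixed parameters and $J$, define
$$G(q,x)=f_2\Big(\sum_hf_1\big(s_h(q;J,x)-\theta_h(q)\big)\Big)\in[0,1].$$
By F3, its rank is at most some $r$ with $\ln(2r)=O(\sqrt H\,R\ln(2H)\ln(2D))$.

Let $\varphi(\omega)$ be the average of $\mathbb E_{\mathcal D_\omega}G$ over the parameters and $J$. Then $\varphi(0)\le0.02$ and $\varphi(\omega_0)\ge\frac12\cdot0.96\cdot0.99>0.47$. Averaging the polynomials from Lemma 4 shows that $\varphi$ is within $0.01$ of a cosine polynomial of degree $O(\ln(2r))$. Inequality (1) now gives $\ln(2r)\ge c\sqrt N$. ∎

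## C Constructions

Assume $\Gamma>1$ and $\delta<(2N+4)^{-2}$, and put $\varepsilon=(8\Gamma)^{-1/2}$. Since $\ln L\le2\ln\lfloor L/4\rfloor\le4\Gamma\ln(1/\delta)$, we have $L^{-\varepsilon^2}\ge\sqrt\delta$.

**Lemma 5.** Let $P_1,\dots,P_H$ be matrices on $\Sigma^N\times\Sigma^N$ of rank at most $r$, with $|P_h|\ge1$ on misses. There is a layer with $D\le r^2$ and $D'=N|\Sigma|^2$ that is correct on every valid input in which each hit has $|P_h|\le\varepsilon$ for some $h$.

*Proof.* Use the scores $-P_h(q,x)^2\ln L$, which form a matrix of rank at most $r^2$. Give the query token score $0$ and value $0$. In every head, the value vector of a context token has ones in the coordinates $(i,x_i,y_i)$, for $i\in[N]$, and zeros elsewhere.

There are at most $N$ hits, so each softmax denominator is at most $1+N+L\cdot L^{-1}=N+2$. Each hit therefore has weight at least $\sqrt\delta/(N+2)>2\delta$ in some head.

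If the answer for channel $i$ is $y$, coordinate $(i,q_i,y)$ exceeds $2\delta$ in some head. Otherwise it is zero in every head. Testing whether the perturbed coordinate exceeds $\delta$ recovers the answer. ∎

**Proof of Theorem 1(b).** Let $t=\lceil\log_2(2/\varepsilon)\rceil=O(\ln(2\Gamma))$. If $t\ge N$, take $P$ to be the indicator of a miss. Its rank is at most $|\Sigma|^N$.

Otherwise, divide the channels into $t$ blocks of size at most $\lceil N/t\rceil$. Missing on a block means that two subsets of a universe of size $|\Sigma|\lceil N/t\rceil$ are disjoint. By F4, the indicator of this event is within $1/10$ of a matrix of rank $r_0=2^{O(\sqrt{N/t})}$.

Substitute these $t$ matrices into the polynomial of F5, with error $\varepsilon/2$, and multiply by $2$. The result $P$ lies in $[1,3]$ on misses and in $[-\varepsilon,\varepsilon]$ on hits. The polynomial has degree $O(t)$ in $t$ variables, hence $2^{O(t)}$ monomials. Therefore
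$$\operatorname{rank}P\le2^{O(t)}r_0^{O(t)}=2^{O(\sqrt{Nt})}.$$
Apply Lemma 5. ∎

**Proof of Theorem 3(b).** Divide the channels into $H$ groups of size at most $\lceil N/H\rceil$. Let $P_h$ be the preceding matrix for group $h$, and apply Lemma 5. Since $|P_h|\le3$, all scores lie in $[-9\ln L,0]$. ∎

**Proof of Theorem 4.** (a) The number $m(q,x)$ of matched channels is a matrix of rank at most $N|\Sigma|$. The endpoints of the interval $[N^{(h-1)/H},N^{h/H}]$ have ratio $N^{1/H}$. A rescaled Chebyshev polynomial $f_h$ of degree $O(N^{1/(2H)}\ln(2/\varepsilon))$ therefore has $f_h(0)=1$ and $|f_h|\le\varepsilon$ on this interval. The intervals cover $[1,N]$. Take $P_h=f_h(m)$, and apply F3 and Lemma 5.

(b) Following [19], for each $l=0,\dots,\lceil\log_2N\rceil$, draw $\lceil C\ln N\rceil$ random sets $U\subseteq[N]$. Each contains every channel independently with probability $2^{-l}$. Put
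$$P(q,x)=\prod_U\Big(1-\sum_{i\in U}\mathbf 1[x_i=q_i]\Big).$$
Then $P=1$ on misses, and its rank is $N^{O(\ln^2N)}$.

For a hit with $m$ matches, choose $l$ with $m\le2^l<2m$. Each set at that level contains exactly one matched channel with probability at least $1/(2e)$. So $P$ vanishes on this hit except with probability at most $1/(100N)$. A union bound over the at most $N$ hits and Lemma 5 complete the proof. ∎

## D Supporting Theorems

**F1 (Random-walk tail).** For the sum $S$ of Appendix A.4 and $1\le m\le n$, we have $\mathbb P(S\ge m)\ge c\,e^{-Cm^2/n}$.

To see this, note that by the central limit theorem there is $c_0>0$ such that any block of $l\ge1$ steps sums to at least $c_0\sqrt l$ with probability at least $c_0$. Put $u=\lceil2m^2/(c_0^2n)\rceil$. If $u\le n$, split the walk into $u$ blocks of length at least $n/(2u)$, which gives probability at least $c_0^u$. Otherwise $m\ge cn$, and $\mathbb P(S=n)=6^{-n}$ suffices.

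**F2 (Step approximation; see [20]).** For $0<\xi,\zeta<1/2$, some polynomial of degree $O(\xi^{-1}\ln(1/\zeta))$ maps $[-1,1]$ into $[0,1]$, is at most $\zeta$ on $[-1,-\xi]$, and is at least $1-\zeta$ on $[\xi,1]$.

**F3 (Entrywise products).** Rank is submultiplicative under entrywise products. Hence applying a polynomial of degree $k$ entrywise to a matrix of rank $r$ gives rank at most $(r+1)^k$.

**F4 (Approximate rank of disjointness [16, 17]).** The disjointness matrix on subsets of $[n]$ is entrywise within $1/10$ of a real matrix of rank $2^{O(\sqrt n)}$.

**F5 (Robust AND [18]).** For $0<\zeta<1$, there is a polynomial $f$ in $t$ variables, of degree $O(t+\ln(1/\zeta))$, such that $|f(z+e)-z_1\cdots z_t|\le\zeta$ for all $z\in\{0,1\}^t$ and $\|e\|_\infty\le1/10$.

## E Limitations

The lower bounds concern one softmax layer. A deeper network can hand the $N$ queries to $N$ spare tokens and collect their answers. The bounds also do not constrain mechanisms such as FAVOR+S, which lie outside this model.

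Tolerance is measured in absolute error relative to bounded values. A readout that can detect arbitrarily small nonzero coordinates is not covered. The constants are not optimized, and the results give no useful numerical bound for the small channel counts tested in [1].

For two or more heads with nonlinear binding and unbounded logits, we prove only the upper bound of Theorem 4(a). That construction reduces the number of attention matrices, but does not claim to reduce the total operation count.
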